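# One-shot Active Learning for All $\ell_p$ Losses: The Maximum of Lewis Weights over $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot active learning buys labels once and reuses them for many models. Huang, Li, Sun and Tang do this by sampling according to the maximum $\ell_p$ Lewis weight over the models, with the exponent $p$ fixed in advance. We ask what it costs to take the maximum over $p$ as well.

For an $n\times d$ matrix, we show that the worst-case sum of these maxima is of order $d\sqrt{\ln(en/d)}$ when $p$ ranges over a fixed interval $[a,b]\subset(0,\infty)$, and of order $d\ln(en/d)$ over $(0,2]$. Over $(0,\infty)$ it is $O(d\ln^3 n)$, and this is tight for $n=d^2$. All three upper bounds come from one entropy inequality between the Lewis weights at two exponents.

As a consequence, we determine the worst-case number of labels needed to serve $k$ neuron models under every loss $p\in[1,2]$. For constant accuracy, a one-shot algorithm matches a lower bound for adaptive algorithms within a factor $O(\ln^3(ed))$.

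## 1 Introduction

When labels are expensive, one would like a single batch of them to support every fit that may be tried later. Huang, Li, Sun and Tang [10] study this problem for $k$ network backbones with feature matrices $A^1,\dots,A^k\in\mathbb R^{n\times d}$ and a hidden label vector $y\in\mathbb R^n$. Given an $L$-Lipschitz activation $f$ with $f(0)=0$, they seek for each model $j$ a vector $\tilde\theta$ with

$$\|f(A^j\tilde\theta)-y\|_p^p\le C\left(\|f(A^j\theta^*)-y\|_p^p+\epsilon L^p\|A^j\theta^*\|_p^p\right),\tag{1}$$

where $\theta^*$ minimizes the loss of that model. Their query count is governed by $\sum_i\max_j w_i(A^j,p)$, where $w_i(A,p)$ is the $i$-th $\ell_p$ Lewis weight of $A$.

This leaves the model open but commits to the loss. The appropriate exponent depends on the noise, which is seen only after the labels have been bought. We therefore ask: *how large is the sum of the maximum Lewis weights when the maximum runs over $p$, and how many labels does it take to leave $p$ open?*

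The simplest case is a single matrix. For a set $I$ of exponents, let

$$T_I(A)=\sum_{i=1}^n\sup_{p\in I}w_i(A,p).$$

One exponent gives $T_I(A)=d$. The $\ell_p$ norms on $\mathbb R^n$ change by a constant factor when $1/p$ moves by $1/\ln n$, so a grid of exponents suggests $d\ln n$ for $I=[1,2]$. The true dependence on $n$ is the square root of this, and two further regimes appear on larger ranges.

**Theoretical Results.** Throughout, $\ell=\ln(en/d)$.

**Theorem 1.1.** *For every $A\in\mathbb R^{n\times d}$ of rank $d$ and all $0<a<b<\infty$:*

- *(i) $T_{[a,b]}(A)\le d+\frac d2\sqrt{\ln(b/a)\ln(n/d)}$;*
- *(ii) $T_{(0,2]}(A)\le 2d+8d\ln(n/d)$;*
- *(iii) $T_{(0,\infty)}(A)\lesssim d\ln^3(2n)$.*

*Up to constant factors, (ii) is attained for all $n\ge d$, and so is (i) for any fixed $a<b$. Bound (iii) is attained when $d$ is a power of two and $n=d^2$, even with $p$ restricted to $[2,\infty)$.*

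For example, if $n/d=10^6$, then $T_{[1,2]}(A)<2.55d$ for every matrix.

For $k$ models, let

$$T=\sup_{p\in[1,2]}\sum_{i=1}^n\max_{j\in[k]}w_i(A^j,p)\in[d,kd]$$

be the quantity of [10] at its worst single exponent.

**Theorem 1.2** (Informal version of Theorems 3.5 and 4.1). *One batch of*

$$O\left(\epsilon^{-2}\ln^3(ed/\epsilon)\cdot\min\{\sqrt{Tkd\,\ell},\ T\ell\}\right)$$

*labels in expectation suffices to achieve (1), with probability $0.9$, for each model and each $p\in[1,2]$. At every scale of $T$, there are instances on which even adaptive algorithms need $\Omega(\min\{\sqrt{Tkd\,\ell},T\ell\})$ labels.*

Thus the price of leaving the loss open is $\min\{\sqrt{\rho\ell},\ell\}$, where $\rho=kd/T$ is the saving obtained by sharing labels among the models. In particular, a dependence on $n$ is unavoidable, although none is needed for a fixed $p$.

## 2 Related Work

Active regression for a single neuron was initiated by Gajjar, Hegde and Musco [7] for $p=2$, and extended to general $p$ and several models in [10]. Gajjar et al. [8] reached $\tilde O(d/\epsilon^2)$ queries for $p=2$ with a regularized estimator, which we also use. Li and Tai [16] obtained $(1+\epsilon)$-approximations with $\tilde O(d^{\max\{p/2,1\}}/\epsilon^{\max\{p,2\}})$ queries, and In, Li, Tai and Wu [11] treated unknown activations. All of these fix $p$ before sampling. For polynomial regression, Meyer et al. [17] show that the Chebyshev density serves every $p$.

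The closest earlier result that we know is Edith Cohen's bound for multi-objective sampling [4]. She shows that all monotone functions of one attribute can be sampled together with overhead about $\ln n$, which gives $T_{(0,\infty)}(A)\le 1+\ln n$ for $d=1$. Our sampling scheme is the coordinated scheme described there. Theorem 1.1 improves this order on bounded ranges, extends it to every $d$ for $p\le2$, and shows that it fails for large $p$ and $d$. When $d=1$, the Lewis weights form an exponential family and $T_I$ is its Shtarkov sum [20], whose connection with Fisher information is classical [18].

Lewis weights have several known variational descriptions [5, 9, 14], and Lee and Sidford [14] compute them by a homotopy in $p$. The functional we use comes from the rank-one Brascamp–Lieb inequality [1, 2]. Part (iii) uses Rademacher–Menshov chaining, and its lower bound combines a profile modelled on Menshov's example (see [12]) with Csiszár's geometry of entropy maximization [6].

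## 3 Our Approach

### 3.1 Preliminaries

**Notation.** The symbol $\lesssim$ hides an absolute constant unless subscripts indicate otherwise. Scalar functions act on vectors coordinatewise. Matrices have full column rank. Zero rows have weight zero and are deleted in proofs about a single matrix.

For nonnegative vectors, write

$$H(v)=-\sum_i v_i\ln v_i,\qquad D(v\|w)=\sum_i v_i\ln\frac{v_i}{w_i},\qquad h(v,w)=\|\sqrt v-\sqrt w\|_2.$$

Let $\Delta=\{v\in[0,1]^n:\sum_i v_i=d\}$ and $B=d\ln(n/d)$. On $\Delta$ we have $0\le H\le B$, the standard bound $h(v,w)^2\le D(v\|w)$, and Pinsker's inequality $\|v-w\|_1^2\le2dD(v\|w)$.

**Definition 3.1** (Lewis weights). Let $A$ have rows $a_i$. Its $\ell_p$ Lewis weights $w(p)=w(A,p)$ satisfy

$$w_i(p)=(a_i^\top M_p^{-1}a_i)^{p/2},\qquad M_p=\sum_i w_i(p)^{1-2/p}a_ia_i^\top.$$

For every $p>0$ they exist, are unique, and lie in $\Delta$ [5, 15, 19]. For a single column $a$ they equal $|a_i|^p/\|a\|_p^p$, and for a block-diagonal matrix they are the weights of the blocks. The vectors $u_i=M_p^{-1/2}a_i/w_i(p)^{1/p}$ satisfy

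$$\|u_i\|_2=1,\qquad\sum_i w_i(p)u_iu_i^\top=I.\tag{2}$$

For $x\in\mathbb R^n$, let $w(p;x)$ denote the Lewis weights of the matrix with rows $e^{-x_i/p}a_i$. The next lemma is a form of the monotonicity of Cohen and Peng [5, Lemma 5.5].

**Lemma 3.2.** *Let $0<p\le q\le2$.*

- *(a) If $x'\ge x$ and $x'_i=x_i$, then $w_i(p;x')\ge w_i(p;x)$.*
- *(b) $w_i(q)\ge w_i(p)^{q/p}$ for all $i$.*

*Proof.* We have $w_i(p;x)=e^{-x_i}(a_i^\top M^{-1}a_i)^{p/2}$, where $M\succ0$ solves

$$M=\sum_i e^{-x_i}(a_i^\top M^{-1}a_i)^{p/2-1}a_ia_i^\top.$$

Let $M'$ solve this equation for $x'\ge x$, and let $\lambda$ be least with $M'\preceq\lambda M$. Comparing the right-hand sides gives $M'\preceq\lambda^{1-p/2}M$. Hence $\lambda\le1$ and $M'\preceq M$, which proves (a).

The matrix $M_p$ solves the equation with exponent $q$ and $e^{-x_i}=w_i(p)^{1-q/p}\ge1$. Hence $M_q\preceq M_p$, which proves (b). ∎

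### 3.2 An Entropy Inequality

Our starting observation is that the Lewis weights for all $p$ minimize one fixed function, with different amounts of entropic regularization. For $v\in\Delta$, define

$$\phi(v)=\frac12\sup_{Q\succ0}\Big[\ln\det Q-\sum_i v_i\ln(a_i^\top Qa_i)\Big],\qquad F_p=p\phi-H.$$

The function $\phi$ is lower semicontinuous and bounded below, and may equal $+\infty$.

**Lemma 3.3.** *For every $p>0$, the value $F_p(w(p))$ is finite, and for all $v\in\Delta$,*

$$F_p(v)\ge F_p(w(p))+D(v\|w(p)).$$

*Proof.* Write $w=w(p)$. Taking $Q=M_p^{-1}$ gives

$$F_p(v)\ge-\tfrac p2\ln\det M_p+D(v\|w).$$

It remains to show that this $Q$ is optimal when $v=w$. Replacing it by $M_p^{-1/2}RM_p^{-1/2}$ changes the bracket by $\ln\det R-\sum_i w_i\ln(u_i^\top Ru_i)$. This is at most zero, because Jensen's inequality and (2) give

$$\sum_i w_i\ln(u_i^\top Ru_i)\ge\sum_i w_i\,u_i^\top(\ln R)u_i=\ln\det R,$$

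where $\ln R$ is the matrix logarithm. ∎

Write $H_p=H(w(p))$.

**Lemma 3.4** (Entropy inequality). *For all $0<p<q<\infty$,*

$$q\,D(w(q)\|w(p))+p\,D(w(p)\|w(q))\le(q-p)(H_p-H_q).$$

*Proof.* Let $\delta=\phi(w(q))-\phi(w(p))$. Lemma 3.3, applied at $p$ and at $q$, gives

$$p\delta+H_p-H_q\ge D(w(q)\|w(p)),\qquad -q\delta-H_p+H_q\ge D(w(p)\|w(q)).$$

Add $q$ times the first inequality to $p$ times the second. ∎

In particular, $H_p$ is nonincreasing in $p$. Since $\frac{q-p}{q+p}\le\min\{1,\frac12\ln\frac qp\}$, we also obtain

$$\max\Big\{h(w(p),w(q))^2,\ \frac{\|w(p)-w(q)\|_1^2}{2d}\Big\}\le\min\Big\{1,\frac12\ln\frac qp\Big\}(H_p-H_q).\tag{3}$$

So the weights can move only by losing entropy, and the total loss is at most $B$.

### 3.3 The Algorithm

The algorithm computes weights on a grid of exponents and uses one random threshold per row for all models and losses.

**Algorithm 1.** The input is $A^1,\dots,A^k$ and $\epsilon\in(0,1)$. Let $\beta=C_1\epsilon^{-2}\ln^3(ed/\epsilon)$ for a large absolute constant $C_1$, and let $J=\lceil\ell\rceil$.

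1. Set $\bar w_i=d/n+e\cdot\max_{j\in[k],\,s\in[J]}w_i(A^j,1+s/J)$.
2. Draw independent uniform $U_i\in[0,1]$, and query $y_i$ whenever $U_i\le\beta\bar w_i$.
3. When later given $j$, $p\in[1,2]$ and $f$, set $\pi_i=\min\{1,\beta w_i(A^j,p)\}$. Let $S$ be diagonal, with $S_{ii}=\pi_i^{-1/p}$ if $U_i<\pi_i$ and $S_{ii}=0$ otherwise.
4. Return a minimizer $\tilde\theta$ of $\|S(f(A^j\theta)-y)\|_p^p+\epsilon L^p\|A^j\theta\|_p^p$.

As in [10, 16], we count labels and assume an oracle for the minimization in Step 4.

### 3.4 Theoretical Guarantees

**Theorem 3.5.** *The expected number of queries made by Algorithm 1 is*

$$O\big(\beta\min\{\sqrt{Tkd\,\ell},\ T\ell\}\big).$$

*For each $y\in\mathbb R^n$, $j\in[k]$, $p\in[1,2]$ and $L$-Lipschitz $f$, Step 4 uses only queried labels, and with probability at least $0.9$,*

$$\|f(A^j\tilde\theta)-y\|_p^p\le C\min_\theta\left(\|f(A^j\theta)-y\|_p^p+\epsilon L^p\|A^j\theta\|_p^p\right),$$

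*where $C$ is an absolute constant. In particular, (1) holds.*

**Remark.** The matrix $S$ has exactly the law of independent Lewis weight sampling at exponent $p$. Any other theorem about that sampling scheme therefore transfers too, with its own value of $\beta$.

**Remark.** To serve all pairs $(j,p)$ on a single event, use $O(\ln(2k\ln(en/\epsilon)))$ independent runs. For each model and each exponent on a grid of spacing $1/\ln(en/\epsilon)$, keep the prediction with the smallest median $\ell_p$ distance to all the runs' predictions. If most runs are within distance $r$ of $y$, the chosen one is within $3r$. Chernoff and union bounds handle the grid. Between grid points, the norms and $\epsilon^{1/p}$ change by only constant factors.

### 3.5 Proof of the Upper Bounds in Theorem 1.1

It suffices to bound the maximum over finitely many exponents $p_0<\dots<p_K$. Write $w^t=w(p_t)$.

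**Part (i).** Every real sequence satisfies

$$2\max_t z_t\le z_0+z_K+\sum_t|z_t-z_{t-1}|.\tag{4}$$

By (3) and Cauchy–Schwarz,

$$\sum_t\|w^t-w^{t-1}\|_1\le\sum_t\sqrt{d\ln(p_t/p_{t-1})\,(H_{p_{t-1}}-H_{p_t})}\le\sqrt{dB\ln(b/a)}.$$

Applying (4) to each row gives (i).

**Part (ii).** Here the total variation is no longer controlled by (3), so we charge the growth of the running maximum to a potential. After adding exponents, we may assume $p_t\le2p_{t-1}$. Define the vectors

$$m^t=\max\{d/n,w^0,\dots,w^t\},\qquad x^t=\tfrac13\ln m^t,\qquad\xi^t=1-m^{t-1}/m^t.$$

Wherever $\xi_i^t>0$ we have $m_i^t=w_i^t$. Therefore

$$\sum_i m_i^K\le2d+\sum_{t\ge1}\langle w^t,\xi^t\rangle.\tag{5}$$

We first bound this sum with $w^t$ replaced by $v^t=w(p_t;\frac13\ln w^t)$. Let

$$G_p(x)=\min_{v\in\Delta}\big[F_p(v)+\langle v,x\rangle\big]-p\min_\Delta\phi.$$

Multiplying each row $a_i$ by $e^{-x_i/p}$ adds $\langle v,x\rangle/p$ to $\phi(v)$. By Lemma 3.3, the minimizer is thus $w(p;x)$. Moreover, $G_p(x)$ is nondecreasing in $p$, and $-\frac43B\le G_p(x^t)\le0$. We have

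$$\begin{aligned}G_{p_t}(x^t)-G_{p_{t-1}}(x^{t-1})&\ge G_{p_t}(x^t)-G_{p_t}(x^{t-1})\\&\overset{(A)}\ge\langle w(p_t;x^t),\,x^t-x^{t-1}\rangle\overset{(B)}\ge\tfrac13\langle v^t,\xi^t\rangle.\end{aligned}$$

In (A), the minimizer for $x^t$ is used as a candidate for $x^{t-1}$. In (B), we use $x^t-x^{t-1}\ge\xi^t/3$ and Lemma 3.2(a). That lemma applies because $x^t\ge\frac13\ln w^t$, with equality wherever $\xi_i^t>0$. Telescoping gives

$$\sum_t\langle v^t,\xi^t\rangle\le4B.\tag{6}$$

Next we show that $v^t$ is close to $w^t$. Drop the index $t$ and set $E=F_p(v)-F_p(w)$, so that $E\ge D(v\|w)$. The optimality of $v$ gives

$$3E\le\langle w-v,\ln w\rangle=H(v)-H_p+D(v\|w).$$

The function $F_p-H=2F_{p/2}$ is minimized at $w(p/2)$, so

$$F_p(v)-H(v)\ge F_p(w(p/2))-H_{p/2}\ge F_p(w)-H_{p/2}.$$

That is, $H(v)\le E+H_{p/2}$. Hence $3E\le2E+H_{p/2}-H_p$, and

$$h(w^t,v^t)^2\le H_{p_t/2}-H_{p_t}.\tag{7}$$

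Coordinatewise, we have

$$w^t-v^t\le2\sqrt{w^t}\,\big|\sqrt{w^t}-\sqrt{v^t}\big|,\qquad\sqrt{w^t}\,\xi^t\le2\big|\sqrt{w^t}-\sqrt{w^{t-1}}\big|.$$

Combining these with (3), (7) and Cauchy–Schwarz yields

$$\begin{aligned}\sum_t\langle w^t-v^t,\xi^t\rangle&\le4\sum_t h(w^t,v^t)\,h(w^t,w^{t-1})\\&\le4\sqrt B\Big(\frac12\sum_t\ln\frac{p_t}{p_{t-1}}\,(H_{p_t/2}-H_{p_t})\Big)^{1/2}\\&\le4\sqrt B\Big(\frac12\int_0^\infty(H_{p/2}-H_{2p})\frac{dp}p\Big)^{1/2}\le4B\sqrt{\ln2}.\end{aligned}$$

The last line uses $p_t\le2p_{t-1}$ and the fact that $H_p$ is nonincreasing with values in $[0,B]$. Together with (5) and (6), this gives $\sum_i m_i^K\le2d+8B$.

**Part (iii).** Let $R=\lceil\log_2n\rceil$. For each $r=0,\dots,R$, divide $[0,B]$ into $2^r$ dyadic intervals. Group the exponents by the interval containing $H_p$, and choose one representative per group. Let $g_r(p)$ be the square root of the weight vector at the representative of $p$. Then

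$$\sqrt{w(p)}=g_0+\sum_{r=1}^R\big(g_r(p)-g_{r-1}(p)\big)+\big(\sqrt{w(p)}-g_R(p)\big).$$

At level $r$ there are at most $2^r$ distinct differences, each of squared norm at most $2^{1-r}B$ by (3). Their coordinatewise maximum in absolute value therefore has squared norm at most $2B$. Every coordinate of the last term has absolute value at most $\sqrt{B/n}$. Thus

$$\Big(\sum_i\max_t w_i^t\Big)^{1/2}\le\sqrt d+R\sqrt{2B}+\sqrt B,$$

which proves (iii). ∎

### 3.6 Proof of Theorem 3.5

**Availability of labels.** Given $p\in[1,2]$, choose a grid point $q\in[p,p+1/J]$. If $w_i(A^j,p)\ge d/n$, Lemma 3.2(b) gives

$$w_i(A^j,q)\ge w_i(A^j,p)(d/n)^{1/\ell}\ge w_i(A^j,p)/e.$$

So $\bar w_i\ge w_i(A^j,p)$ in all cases, and every label used in Step 4 has been queried.

**Number of queries.** The expected number is at most $\beta\sum_i\bar w_i$. Clearly $\sum_i\bar w_i\le d+eJT\lesssim T\ell$.

For the other bound, let $m(p)=\max_jw(A^j,p)$. Cauchy–Schwarz gives

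$$\|m(p)-m(q)\|_1\le2\sqrt T\,h(m(p),m(q))\le2\sqrt T\Big(\sum_jh\big(w(A^j,p),w(A^j,q)\big)^2\Big)^{1/2}.$$

Sum over consecutive grid points, using (3) and Cauchy–Schwarz as in part (i). The $k$ entropies fall by at most $kB$ in total, so the sum is at most $\sqrt{2TkB\ln2}$. By (4) and $d\le T\le kd$, we obtain $\sum_i\bar w_i\lesssim\sqrt{Tkd\,\ell}$.

**Accuracy.** Write $A=A^j$. We need the following variant of the sampling lemma of [10]. Since its constants must be uniform in $p$, we prove it in Appendix A.

**Lemma 3.6.** *Let $\psi$ apply a $1$-Lipschitz function $\psi_i$ with $\psi_i(0)=0$ to each coordinate $i$. For $p\in[1,2]$, $R\ge0$ and $S$ as in Algorithm 1,*

$$\mathbb E\sup_{\|A\theta\|_p\le R}\Big|\|S\psi(A\theta)\|_p^p-\|\psi(A\theta)\|_p^p\Big|\le\epsilon R^p.$$

Let $\Phi$ be the minimum in the theorem, attained at $\theta^\circ$. By Markov's inequality, with probability $0.95$ the objective of Step 4 is at most $20\Phi$ at $\theta^\circ$, and hence at $\tilde\theta$. On this event,

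$$\|S(f(A\tilde\theta)-f(A\theta^\circ))\|_p^p\le80\Phi,\qquad\|A(\tilde\theta-\theta^\circ)\|_p^p\le R^p:=\frac{42\Phi}{\epsilon L^p}.$$

Apply Lemma 3.6 to $\psi(z)=(f(A\theta^\circ+z)-f(A\theta^\circ))/L$. With probability $0.95$ the supremum there is at most $20\epsilon R^p$. When both events hold,

$$\|f(A\tilde\theta)-f(A\theta^\circ)\|_p^p\le80\Phi+20\epsilon L^pR^p=920\Phi.$$

The triangle inequality completes the proof. ∎

## 4 Hard Instances

We consider learners that may query adaptively, but must finish querying before they are told $j$ and $p$.

**Theorem 4.1.** *For every $C\ge1$ there is $c>0$ such that the following holds. Let $1\le\tau\le k$ and $n\ge\tau^2d/c$ be integers. There are $A^1,\dots,A^k\in\mathbb R^{n\times d}$ with $\tau d\le T\le6\tau d$ on which any learner makes at least*

$$c\min\{\sqrt{Tkd\,\ell},\ T\ell\}$$

*queries in expectation on $y=0$, if it achieves (1) with probability $0.9$ for each $y$, $j$ and $p\in[1,2]$. Here $f$ is the identity, $L=1$ and $\epsilon\le1/(8C)$.*

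The construction is a staircase of blocks that dominate one after another as $p$ varies.

**Lemma 4.2.** *For integers $\Gamma\ge9$ and $g,N\ge1$, there are nonnegative vectors $a^1,\dots,a^g$ of a common length at most $\Gamma^{17gN^2}$, and disjoint blocks of coordinates $R_{js}$ for $j\in[g]$ and $s\in[N]$, such that:*

- *(a) for each $(j,s)$ and some $p\in[1+\frac{j-1}g,1+\frac jg]$, the $\ell_p^p$ mass of $a^j$ outside $R_{js}$ is at most $\frac2{\Gamma-1}$ times its mass inside;*
- *(b) $\sum_i\max_jw_i(a^j,p)\le6$ for every $p$.*

*Proof.* Set $P=g(N+1)$ and $x_j(p)=j(N+1)-P(p-1)$. For $s=0,\dots,N+1$, consider a block of

$$n_{js}=\Gamma^{2s(P+j(N+1))-s^2}$$

entries equal to $\Gamma^{-2sP}$. Its mass is $\Gamma^{x^2-(s-x)^2}$, where $x=x_j(p)$.

For $s\in[N]$ this is the block $R_{js}$, on which all other vectors vanish. Block $0$ is one coordinate, shared by all vectors. We replace block $N+1$ by a shared block of $n_*=\Gamma^{4P(N+1)}\ge n_{j,N+1}$ coordinates. On it, $a^j$ takes the constant value that preserves the mass at $p_j=1+(j-1)/g$, where $x_j(p_j)=N+1$.

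The replacement multiplies the mass by $(n_*/n_{j,N+1})^{1-p/p_j}$. This factor is at most $1$ when $x\le N+1$, and at least $1$ when $x\ge N+1$. The total length is at most $(gN+2)n_*\le\Gamma^{17gN^2}$.

At $x=s\in[N]$, the other blocks have relative mass at most $2\sum_{r\ge1}\Gamma^{-r^2}\le2/(\Gamma-1)$. This proves (a).

If $x$ lies outside $(0,N+1)$ at distance $z\ge0$, comparison with the nearer shared block shows that the blocks $R_{js}$ carry total weight at most

$$\sum_{r\ge1}\Gamma^{z^2-(r+z)^2}\le\Gamma^{-2z}.$$

The values $x_j(p)$ are spaced $N+1\ge2$ apart, so at most one lies in $(0,N+1)$. All unshared blocks together therefore contribute at most $1+2/(1-\Gamma^{-4})\le4$. Each shared block contributes at most $1$, since every vector is constant on it. This proves (b). ∎

*Proof of Theorem 4.1.* Choose

$$\Gamma=\lceil8C\rceil+1,\quad\Lambda=\Big\lfloor\tfrac1{17}\log_\Gamma\tfrac n{\tau d}\Big\rfloor,\quad g=\min\{\lfloor k/\tau\rfloor,\Lambda\},\quad N=\lfloor\sqrt{\Lambda/g}\rfloor.$$

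For small $c$ we have $\Lambda\ge1$ and $\Lambda\gtrsim_C\ell$. Place the $g$ matrices $I_d\otimes a^j$ on each of $\tau$ disjoint sets of rows, obtaining $\tau g$ models. Pad with zero rows and repeated models. Lemma 4.2(b) gives $\tau d\le T\le6\tau d$. The number of copies of the blocks $R_{js}$ is

$$\tau dgN\gtrsim_C d\min\{\sqrt{\tau k\ell},\ \tau\ell\}\gtrsim\min\{\sqrt{Tkd\,\ell},\ T\ell\}.$$

Fix one such block, its model, and the exponent from Lemma 4.2(a). On $y=0$, guarantee (1) forces the output $0$. Let $y'$ equal the corresponding column of the model on this block and vanish elsewhere. On $y'$ the optimal loss is at most $\frac2{\Gamma-1}\|y'\|_p^p$, and the optimal fit has norm at most $2\|y'\|_p$. The right side of (1) is thus at most

$$C\Big(\frac2{\Gamma-1}+4\epsilon\Big)\|y'\|_p^p<\|y'\|_p^p,$$

so the output $0$ is incorrect.

The runs on $0$ and $y'$ coincide until the block is queried. Hence, on $y=0$, the learner queries it with probability at least $0.8$. Summing over the disjoint blocks proves the theorem. ∎

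**Tightness of Theorem 1.1(i).** Take $\Gamma=9$ and an integer $g$ with $1+1/g\le b/a$. By Lemma 4.2(a), $T_{[1,1+1/g]}(a^1)\ge4N/5$. Raising the entries of $a^1$ to the power $1/a$ moves these exponents into $[a,b]$. Now tensor with $I_d$. When $n/d$ is large, we can take $N\gtrsim_{a,b}\sqrt\ell$. Otherwise the trivial bound $T_{[a,b]}\ge d$ suffices.

**Tightness of Theorem 1.1(ii).** Take the column with entries $\exp(-\Lambda^{2i})$ for $i\le\lfloor n/d\rfloor$. As $\Lambda\to\infty$, its weights at $p=\Lambda^{-2t-1}$ tend to the uniform distribution on $[t]$. After tensoring with $I_d$, we get $T_{(0,2]}\ge\frac d2\sum_{t\le n/d}1/t\gtrsim d\ell$ for large $\Lambda$.

The tightness of (iii) needs large $d$ and is proved in Appendix B.

## 5 Conclusion

Lewis weights lose entropy as $p$ grows, and this loss controls how far they can move. The sum of their maxima over $p$ exceeds $d$ by a logarithm raised to the power $1/2$, $1$ or $3$, according to the range of exponents. On $[1,2]$, this gives the optimal dependence on $n$, $k$ and $T$ for one-shot learning of multiple models. We have not determined the optimal dependence on $\epsilon$, the label complexity for $p>2$, or the order of $T_{(0,\infty)}$ when $n$ is superpolynomial in $d$.

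## A Proof of Lemma 3.6

The argument is standard chaining in the style of [3, 13, 19]. We use two facts from [13].

- **Dual Sudakov inequality.** For any norm $\|\cdot\|_*$ on $\mathbb R^d$, the Euclidean unit ball is covered by $\exp(O((\mathbb E\|g\|_*/s)^2))$ balls of $\|\cdot\|_*$-radius $s$, where $g$ is standard Gaussian.
- **Dudley's bound.** Let $0\in V\subset\mathbb R^m$, let $V$ have Euclidean radius at most $\rho$ about $0$, and let $\mathcal N(V,s)$ be its Euclidean covering numbers. For independent random signs $\sigma_i$ and $0<\alpha\le\rho$,
$$\mathbb E\sup_{v\in V}|\langle\sigma,v\rangle|\lesssim\alpha\sqrt m+\int_\alpha^\rho\sqrt{\ln(2\mathcal N(V,s))}\,ds.$$

By scaling, assume $R=1$, and let $Z$ be the supremum in the lemma. With $x=M_p^{1/2}\theta$ we have $(A\theta)_i=w_i^{1/p}\langle u_i,x\rangle$. The index set becomes

$$\mathcal K=\Big\{x:\sum_iw_i|\langle u_i,x\rangle|^p\le1\Big\}.$$

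By (2), every $x\in\mathcal K$ satisfies $\|x\|_2^2\le\|x\|_2^{2-p}$, so $\|x\|_2\le1$.

**Covering numbers.** Fix the set $\mathcal I$ of sampled rows with $\pi_i<1$. Put $r=2+\ln(d+|\mathcal I|)$ and

$$\|x\|_*=\Big(\sum_i(w_i+\mathbf 1_{i\in\mathcal I})|\langle u_i,x\rangle|^r\Big)^{1/r}.$$

Then $\max_{i\in\mathcal I}|\langle u_i,x\rangle|\le\|x\|_*\le e\|x\|_2$ and $\mathbb E\|g\|_*\lesssim\sqrt r$.

If $x\in2\mathcal K$ and $\|x\|_*\le t\le e$, the inequality $z^2\le t^{2-p}|z|^p+t^{2-r}|z|^r$ and (2) give $\|x\|_2^2\le12t^{2-p}$. By dual Sudakov, the part of $\mathcal K$ in a $\|\cdot\|_*$-ball of radius $t$ centred in $\mathcal K$ is covered by $\exp(O(rt^{-p}))$ balls of radius $t/2$ centred in $\mathcal K$. Iterating from $t=e$ covers $\mathcal K$ by $\exp(O(rt^{-p}))$ balls of radius $t$, for every $t\le e$.

**Chaining.** Let $Y_i(x)=w_i^{-1/2}|\psi_i(w_i^{1/p}\langle u_i,x\rangle)|^{p/2}$. Rows with $\pi_i=1$ cause no error, so symmetrization gives

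$$\mathbb EZ\le\frac2\beta\,\mathbb E\sup_{x\in\mathcal K}\Big|\sum_{i\in\mathcal I}\sigma_iY_i(x)^2\Big|.$$

For $x,x'\in\mathcal K$ and $i\in\mathcal I$, we have $|Y_i(x)-Y_i(x')|\le\|x-x'\|_*^{p/2}$. Also $\sum_{i\in\mathcal I}Y_i(x)^2\le\beta(1+Z)$. Hence the vectors $(Y_i(x)^2)_{i\in\mathcal I}$ and $(Y_i(x')^2)_{i\in\mathcal I}$ are at Euclidean distance at most $\kappa\|x-x'\|_*^{p/2}$, where $\kappa=2\sqrt{\beta(1+Z)}$.

The set of these vectors therefore has radius at most $e\kappa$, and its logarithmic covering number at scale $\kappa s$ is $O(r/s^2)$. Dudley's bound with $\alpha=\kappa(1+|\mathcal I|)^{-1/2}$ bounds the expectation over signs by $O(\kappa r^{3/2})$.

Finally, $\mathbb E|\mathcal I|\le\beta d$, and $(2+\ln z)^3$ is concave for $z\ge1$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb EZ\lesssim\sqrt{(1+\mathbb EZ)\,(2+\ln(d+\beta d))^3/\beta}.$$

For large $C_1$ this gives $\mathbb EZ\le\frac\epsilon2\sqrt{1+\mathbb EZ}$, and so $\mathbb EZ\le\epsilon$. ∎

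## B Tightness of Theorem 1.1(iii)

We first construct a sequence of distributions whose coordinatewise maximum is large. We then realize it approximately as Lewis weights.

**Lemma B.1.** *For every large integer $m$ there are positive probability vectors $\mu^1,\dots,\mu^K$ on $[N]$, with $K,N\le m^{O(1)}$, such that:*

- *(a) $D(\mu^t\|\mu^s)\le H(\mu^s)-H(\mu^t)$ whenever $s\le t$;*
- *(b) $H(\mu^t)\ge\ln(2K)$ for all $t$;*
- *(c) $\sum_i\max_t\mu_i^t\gtrsim\ln^3m$.*

*Proof.* Let $\lambda=\lceil\ln m\rceil$ and $K=m\lambda$. On a cyclic group, let $|x|$ denote the distance to zero. Set $\mu^t=\nu^t\otimes\zeta^t\otimes\kappa^t$, with the following factors.

- On $\mathbb Z_m$, $\nu^t(x)\propto\Psi(x-t)^2$, where $\Psi(x)=\ln\frac{em}{1+|x|}\ge1$. The normalizing sum lies in $[m,10m]$.
- On $\mathbb Z_K$, $\zeta^t(y)\propto e^{-|y-t|/m}$. The normalizing sum is at most $3m$.
- $\kappa^t$ is the law of $C_2\lambda$ independent coins of bias $\vartheta_t=\frac13-\frac t{12K}$, for a large integer constant $C_2$.

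Let $\tau=t-s\ge1$. The first two factors have entropy independent of $t$, and $D(\zeta^t\|\zeta^s)\le\tau/m$. For the first factor, put

$$\delta_x=|\Psi(x)-\Psi(x+\tau)|\le\ln\Big(1+\frac\tau{1+\min\{|x|,|x+\tau|\}}\Big).$$

For $b\ge a\ge1$ we have $(b^2-a^2)\ln(b^2/a^2)\le4(b-a)^2+2(b-a)^3$. Bounding the divergence by its symmetrization gives

$$D(\nu^t\|\nu^s)\le\frac1m\sum_x(4\delta_x^2+2\delta_x^3)\lesssim\frac\tau m\int_0^\infty\big(\ln^2(1+1/z)+\ln^3(1+1/z)\big)\,dz\lesssim\frac\tau m.$$

For the coins,

$$H(\kappa^s)-H(\kappa^t)-D(\kappa^t\|\kappa^s)=C_2\lambda(\vartheta_s-\vartheta_t)\ln\frac{1-\vartheta_s}{\vartheta_s}\ge\frac{C_2\ln2}{12}\cdot\frac\tau m.$$

A large $C_2$ gives (a). It also gives (b), since each coin has entropy at least $1/2$.

For each $(x,y)$, choose $t\in[K]$ with $t\equiv x\pmod m$ and $|y-t|\le m$. Then $\nu^t(x)\zeta^t(y)\gtrsim\ln^2m/m^2$. Summing over the coin outcomes and the $m^2\lambda$ pairs $(x,y)$ proves (c). ∎

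**Lemma B.2.** *Given these vectors and a power of two $d>K$, there is a matrix $A$ with $d(N+2K)$ rows and $d$ columns such that*

$$T_{[2,\infty)}(A)\ge\frac d4\sum_i\max_t\mu_i^t.$$

*Proof.* **Step 1: entropy maximization.** Let $g_s=\ln\mu^s+H(\mu^s)\mathbf 1$. Property (a) says that $\langle\mu^t,g_s\rangle\ge0$ for $s\le t$, with equality for $s=t$.

Enlarge $[N]$ to $\Omega=[N]\cup\{s^+,s^-:s\in[K]\}$. For $\delta>0$, define vectors in $\mathbb R^K$ by

$$\gamma_i=\delta\,(g_s(i))_{s\in[K]},\qquad\gamma_{s^\pm}=\pm e_s.$$

Let $z^t$ maximize the entropy among probability vectors $z$ on $\Omega$ satisfying

$$\sum_\omega z_\omega\gamma_\omega=0,\qquad z_{s^+}=0\ \text{ for }s\le t.\tag{8}$$

We claim that $z^t\to z^*$ as $\delta\to0$, where $z^*$ equals $\alpha\mu^t$ on $[N]$, equals $\alpha e^{-H(\mu^t)}$ at $s^\pm$ for $s>t$, and vanishes elsewhere. The normalizing constant $\alpha$ is at least $1/2$ by (b).

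To obtain a feasible point near $z^*$, add $\delta\alpha|\langle\mu^t,g_s\rangle|$ to coordinate $s^-$ if $\langle\mu^t,g_s\rangle\ge0$ and to $s^+$ otherwise, and renormalize. Hence every limit point $z$ of $z^t$ has $H(z)\ge H(z^*)$.

By (8), such a $z$ vanishes at $s^\pm$ for $s\le t$ and satisfies $\sum_{i\in[N]}z_ig_t(i)\ge0$. Therefore

$$H(z)+D(z\|z^*)=H(\mu^t)-\ln\alpha-\sum_{i\in[N]}z_ig_t(i)\le H(\mu^t)-\ln\alpha=H(z^*).$$

This forces $z=z^*$ and proves the claim. Fix $\delta$ so small that $z_i^t\ge\mu_i^t/3$ for all $i,t$, and $\|\gamma_\omega\|_1\le1$ for all $\omega$.

**Step 2: encoding the constraints.** Define positive probability vectors in $\mathbb R^d$ by

$$b_\omega=\frac1d\Big(\mathbf 1+\frac12\big(\gamma_\omega,\,0,\dots,0,\,-\langle\mathbf 1,\gamma_\omega\rangle\big)\Big).$$

For each row $\chi$ of the $d\times d$ Sylvester–Hadamard matrix, form the unit vector $u_{\omega\chi}=(\chi_l\sqrt{b_{\omega l}})_{l\in[d]}$. Call these $d$ vectors the bundle $\omega$. They satisfy $\sum_\chi u_{\omega\chi}u_{\omega\chi}^\top=d\,\mathrm{diag}(b_\omega)$.

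Call $v\in\Delta$ isotropic if $\sum_{\omega,\chi}v_{\omega\chi}u_{\omega\chi}u_{\omega\chi}^\top=I$. Let $\mathcal V_t$ be the set of isotropic $v$ that vanish on the bundles $s^+$ for $s\le t$. A vector of the form $v_{\omega\chi}=z_\omega$ belongs to $\mathcal V_t$ exactly when $z$ is a probability vector satisfying (8).

The rows $\chi$ form a group under coordinatewise multiplication. This group preserves the compact convex set $\mathcal V_t$ and acts transitively on each bundle. The unique entropy maximizer $v^t$ of $\mathcal V_t$ is therefore constant on bundles, and $v^t_{\omega\chi}=z^t_\omega$.

**Step 3: passing to Lewis weights.** Let $\phi_0$ be the function $\phi$ for the rows $u_{\omega\chi}$. Taking $Q=I$ shows $\phi_0\ge0$. If $v$ is isotropic, the Jensen argument of Lemma 3.3 gives $\phi_0(v)=0$. Conversely, if $\phi_0(v)=0$, then $Q=I$ is a maximizer, and the vanishing of the gradient there says that $v$ is isotropic.

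Let $A$ consist of these rows, with bundle $s^+$ multiplied by $\exp(-\Lambda^{1-2s})$. Write $v(s^+)$ for the mass of $v$ on that bundle. At $p=\Lambda^{2t}$, Lemma 3.3 says that $w=w(A,p)$ minimizes

$$\Lambda^{2t}\phi_0(v)+\sum_s\Lambda^{2(t-s)+1}v(s^+)-H(v).$$

Comparison with $v^t$ gives

$$0\le\Lambda^{2t}\phi_0(w)+\Lambda\sum_{s\le t}w(s^+)\le H(w)-H(v^t)+d/\Lambda.$$

Let $\Lambda\to\infty$. The right side stays bounded and $\phi_0$ is lower semicontinuous, so every limit point of $w$ lies in $\mathcal V_t$. It also has entropy at least $H(v^t)$, and hence equals $v^t$. For large $\Lambda$, we conclude that $w_{i\chi}(A,\Lambda^{2t})\ge\mu_i^t/4$ for all $i\in[N]$, $\chi$ and $t$. ∎

Finally, take $m=\lfloor d^c\rfloor$, with $c>0$ small enough that $N+2K\le d$. Pad the matrix of Lemma B.2 with zero rows to reach $n=d^2$. Lemma B.1(c) gives $T_{[2,\infty)}(A)\gtrsim d\ln^3 n$ for large $d$, and for bounded $d$ the trivial bound $T_{[2,\infty)}(A)\ge d$ suffices. This completes the proof of Theorem 1.1. ∎
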